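# Unavoidable logarithmic factors in multivariate tail probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the representation of Wadsworth and Tawn, joint survivor probabilities on exponential margins take the form $L(n;\beta)n^{-\kappa(\beta)}$, with $L$ slowly varying. We ask how nearly constant $L$ can be when $\kappa$ is fixed and the distribution is otherwise free. In every dimension $d\ge3$ there is a convex $\kappa$ that forces $L$ to vary over $\{\kappa(\beta)\le1\}$ by a factor of order at least $(\log n/\log\log n)^{d-2}$, and we find the exact constant. Conversely, every Lipschitz $\kappa$ is attained with variation of at most this order, and so with bounded variation factor when $d=2$. For each convex $\kappa$, an explicit integral gives the least possible factor up to a power of $\log\log n$. Finally, for $d\ge3$ and a Baire-generic continuous $\kappa$, every distribution has $\log L$ unbounded on almost every ray. On those rays the bias of the Hill estimator cannot decay like a power of $n$.

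## 1. Introduction

Models for asymptotically independent extremes split a joint tail probability into a power and a slowly varying correction. Ledford and Tawn [8] did this for components that grow at a common rate. Wadsworth and Tawn [17] allowed unequal rates. For a $d$-vector $X$ with standard exponential margins, they assume that
$$
\mathsf P(X>\beta\log n)=L(n;\beta)\,n^{-\kappa(\beta)},\qquad \beta\in\mathbb R_+^d\setminus\{0\},\tag{1.1}
$$
where $L$ is slowly varying in $n$. They estimate $\kappa$ on each ray by the Hill estimator and extrapolate as though $L$ were constant along the ray.

Neglecting $L$ has a cost. For the bivariate normal distribution it produces a bias of order $1/\log n$, whereas inverted extreme value distributions have $L\equiv1$ and no bias [17, Section 5.3]. With positive correlation, however, the normal $\kappa$ is convex, so an inverted extreme value distribution has the same $\kappa$. In that example the logarithmic factor comes from the choice of distribution. This paper shows that it can also be imposed by $\kappa$ itself.

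It is classical that $L\equiv1$ is possible exactly when $\kappa$ is a stable tail dependence function. This means convexity if $d=2$, and is a stronger condition if $d\ge3$; see Molchanov [10] and Ressel [14]. These characterizations do not say how far from constant $L$ must be when they fail. Later work on $\kappa$ gives a large deviation formulation (de Valk [3]), a description through limit sets (Nolde and Wadsworth [12]) and shape constraints (Murphy-Barltrop et al. [11]). The correction terms have been computed for particular families, for instance by Wadsworth and Campbell [16] and Leonelli and Gamerman [9], and Siburg [15] uses them to order bivariate copulas. We know of no earlier growth bound on $L$ that holds for all distributions with a given $\kappa$.

We measure the variation of $L$ by
$$
\Delta(t)=\frac{\sup\{L(n;\beta):\kappa(\beta)\le1\}}{\inf\{L(n;\beta):\kappa(\beta)\le1\}},\qquad t=\log n.\tag{1.2}
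$$
The range consists of the joint survivor sets with nominal probability at least $1/n$. Any approximation $c_n n^{-\kappa(\beta)}$ errs by a factor of at least $\Delta(t)^{1/2}$ on one of them.

Section 2 shows that the worst order of $\Delta$ that a Lipschitz $\kappa$ can force is exactly $(t/\log t)^{d-2}$. Section 3 finds the best order for each convex $\kappa$, up to a power of $\log t$. Section 4 treats individual rays for a generic continuous $\kappa$ with $d\ge3$. Examples follow in Section 5, consequences for the Hill estimator in Section 6, and a discussion in Section 7.

## 2. Size of the slowly varying function

### 2.1. Notation and a basic property

Let $\mathcal K$ be the set of continuous functions $\kappa:\mathbb R_+^d\to\mathbb R_+$ that are non-decreasing, homogeneous of order 1, and equal to 1 at each unit vector $e_i$. Apart from continuity, these properties follow from (1.1) [17, Section 2].

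Throughout, $X$ has standard exponential margins, and vector operations are componentwise. Given $\kappa\in\mathcal K$, put
$$
S(x)=\mathsf P(X>x)=\mathsf P(X\ge x),\qquad L(x)=e^{\kappa(x)}S(x).
$$
Thus $L(n;\beta)=L(\beta\log n)$. We say that $X$ *realizes* $\kappa$ if $L(n;\beta)$ is slowly varying for every $\beta\ne0$.

Let $a(t)\le1\le b(t)$ be the infimum and supremum of $L$ on $\{\kappa\le t\}$, so that $\Delta=b/a$. Positive constants $c,C$ may depend on $\kappa$ and $d$, and may change from line to line.

**Property 1.** *For $\kappa\in\mathcal K$ and $h\ge0$, we have $\kappa(x)\ge\max_i x_i$ and $\kappa(x+h\mathbf1)\ge\kappa(x)+h$.*

*Proof.* Monotonicity gives the first inequality, and hence the second at $x=0$. For $x\ne0$, use $x+h\mathbf1\ge\{1+h/\kappa(x)\}x$. ∎

### 2.2. A lower bound

Let $d\ge3$ and $k=d-2$, and consider the convex function
$$
\kappa_*(x)=\max(x_1+\dots+x_{d-1},\,x_d).
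$$
Its two linear pieces meet along the rays through the $k$-dimensional simplex
$$
\mathcal R=\{\beta\ge0:\beta_1+\dots+\beta_{d-1}=\beta_d=1\}.
$$
The events $\{X\ge z\beta\}$, $\beta\in\mathcal R$, all have nominal probability $e^{-z}$. Yet they are nearly disjoint for well separated $\beta$, and they all lie inside the event $\{X_d\ge z\}$, whose probability is $e^{-z}$. The next result quantifies this conflict. Let $\varsigma$ be the uniform distribution on $\mathcal R$.

**Proposition 1.** *Take $\kappa=\kappa_*$ and any $X$. For $1\le z\le t$ and $s=\log\{b(t)t^k\}$,*
$$
\int_{\mathcal R}L(z\beta)\,\varsigma(\mathrm d\beta)\le\Big(\frac{s+C}{z}\Big)^k+Ce^{s+z-t},\tag{2.1}
$$
*where $C$ depends only on $d$.*

*Proof.* Let $W=X_1+\dots+X_{d-1}$ and $0\le w\le t$. If $W\ge w$, then $(X_1,\dots,X_{d-1})$ dominates a non-negative integer vector with sum $(\lfloor w\rfloor-d)_+$. There are at most $(t+1)^k$ such vectors, so $\mathsf P(W\ge w)\le Ce^{s-w}$. Writing $\mathsf P_z=\mathsf P(\cdot\mid X_d\ge z)$, we obtain
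$$
\mathsf P_z(W\ge w)\le Ce^{s+z-w},\qquad 0\le w\le t.\tag{2.2}
$$

For $\beta\in\mathcal R$ we have $L(z\beta)=\mathsf P_z(X_i\ge z\beta_i,\ i<d)$. On this event, the vector $(X_i-z\beta_i)_{i<d}$ is non-negative and has sum $W-z$. For fixed $X$, the $\varsigma$-measure of such $\beta$ is therefore at most $\{(W-z)_+/z\}^k$. Hence the left side of (2.1) is at most
$$
z^{-k}\,\mathsf E_z\{\min(W,t)-z\}_+^k+\mathsf P_z(W>t).
$$
By (2.2), the variable $\{\min(W,t)-z-s\}_+$ exceeds $v>0$ with $\mathsf P_z$-probability at most $Ce^{-v}$. Minkowski's inequality then bounds the expectation by $(s+C)^k$, and (2.2) bounds the last term. ∎

**Theorem 1.** *For $d\ge3$ and $\kappa=\kappa_*$, every $X$ satisfies*
$$
\Delta(t)\ge\{1-o(1)\}\Big\{\frac{t}{(d-2)\log t}\Big\}^{d-2},\qquad t\to\infty.
$$
*There is a vector realizing $\kappa_*$ for which asymptotic equality holds.*

*Proof.* If $b(t)>t^k$, the bound follows from $\Delta\ge b$. Otherwise $k\log t\le s\le2k\log t$. Taking $z=t-4k\log t$ in (2.1) gives $a(t)\le\{1+o(1)\}(s/t)^k$, and so
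$$
\Delta(t)\ge\{1-o(1)\}\frac{t^k\,b(t)}{\{\log b(t)+k\log t\}^k}.
$$
For $t\ge e$ the fraction is non-decreasing in $b(t)\ge1$. This proves the lower bound.

For equality, let $X_1,\dots,X_{d-1}$ be independent. Their sum $W$ has survivor function $\bar G(w)=e^{-w}p(w)$, where $p(w)=\sum_{j=0}^k w^j/j!$. Set $X_d=-\log\bar G(W)$, which is standard exponential. Define $q=q(z)$ by $\bar G(q)=e^{-z}$. Then $q-z=\log p(q)$ is increasing in $z$ and asymptotic to $k\log z$.

With $\sigma=\sum_{i<d}x_i$ and $z=x_d$, lack of memory gives
$$
S(x)=e^{-\sigma}\bar G\{(q-\sigma)_+\}.
$$
Since $S\le\min(e^{-\sigma},e^{-z})$, we have $b(t)=1$. For fixed $z$, $L$ is non-increasing in $\sigma\le z$ and non-decreasing in $\sigma\ge z$. Consequently
$$
a(t)=\bar G\{q(t)-t\}=\frac{p\{q(t)-t\}}{p\{q(t)\}}\sim\Big(\frac{k\log t}{t}\Big)^k.
$$
This also gives slow variation on rays with $\sigma=z$. On rays with $\sigma<z$, $L=p(q-\sigma)/p(q)\to(1-\sigma/z)^k$. On rays with $\sigma>z$, eventually $L=1$. Thus $X$ realizes $\kappa_*$. ∎

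That $e^{-\kappa_*}$ is not itself a survivor function is an instance of a known obstruction to joining multivariate margins by a copula; see Genest et al. [4]. Theorem 1 determines how large the necessary correction is.

### 2.3. Construction of distributions

For upper bounds we must construct distributions with exact margins and with slow variation on every ray. We first deal with the margins.

**Proposition 2.** *Let $\kappa\in\mathcal K$, and let $\mu$ be a measure on $\mathbb R_+^d$ such that $S_\mu(x):=\mu\{y\ge x\}$ satisfies $0<S_\mu\le Ce^{-\kappa}$. Suppose that, whenever $\kappa(\beta)=1$, the function $r\mapsto\log S_\mu(r\beta)$ is continuously differentiable for large $r$, with derivative tending to $-1$. Then some $X$ realizes $\kappa$ and satisfies, for constants $c,C,r_0>0$,*
$$
c\,S_\mu(x+r_0\mathbf1)\le S(x)\le C\exp[-\kappa\{(x-r_0\mathbf1)_+\}].\tag{2.3}
$$

*Proof.* Choose $r_0$ so large that $de^{-r_0}\le1/2$ and each margin of $\mu$ has a density $f_i(r)\le Ce^{-r}$ on $[r_0,\infty)$. Choose $\varepsilon>0$ so that $\varepsilon f_i(r)\le e^{-r}$ there and $\varepsilon\mu$ has mass at most $1/2$.

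Add to $\varepsilon\mu$ a measure on the $i$th axis with density $e^{-r}-\varepsilon f_i(r)$, $r>r_0$, for each $i$. Put the remaining probability at the origin, and let $Y$ have the resulting law. Set $X_i=Y_i$ if $Y_i>r_0$. Otherwise draw $X_i$ independently from the exponential law conditioned on $[0,r_0]$. Then $X$ has standard exponential margins, and the lower bound in (2.3) holds with $c=\varepsilon$.

Let $x'$ be $x$ with all coordinates not exceeding $r_0$ replaced by zero. Then $S(x)\le S(x')=\mathsf P(Y\ge x')$. This equals $\varepsilon S_\mu(x')$ if $x'$ has at least two positive coordinates, and $e^{-\kappa(x')}$ otherwise. The upper bound follows. So does slow variation, because $x'=x$ far enough along any fixed ray. ∎

In particular, every $\kappa\in\mathcal K$ is realized. Take for $\mu$ the homothetic density $e^{-\kappa}(1+\kappa)^{-d-1}$, of the type studied by Balkema and Nolde [1]. Then $S_\mu\le Ce^{-\kappa}$, and
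$$
S_\mu(r\beta)=r^d\int_{y\ge\beta}e^{-r\kappa(y)}\{1+r\kappa(y)\}^{-d-1}\,\mathrm dy.
$$
The logarithmic derivative is $O(1/r)$ minus the mean of $\kappa$ under the normalized integrand. By continuity and Laplace's principle, this mean tends to $\kappa(\beta)$.

To control $\Delta$, we work with one level of $\kappa$ at a time. For Lipschitz $\kappa$, fix $K\ge1$ such that $\kappa(x+h\mathbf1)\le\kappa(x)+Kh$ for all $x$ and $h\ge0$.

**Proposition 3.** *Let $\kappa\in\mathcal K$ be Lipschitz. For large arguments let $M$ be non-decreasing, with $c\le M(T)\le CT^d$. Suppose that for every large integer $T$ there is a measure $\nu_T$ on $\mathbb R_+^d$ such that $N_T(x):=\nu_T\{y\ge x\}$ satisfies*
$$
\begin{aligned}
N_T(x)&\ge c&&\text{if }\kappa(x)\le T-K,\\
N_T(x)&\le CM(T)\{1+T-\kappa(x)\}^d&&\text{if }\kappa(x)\le T,\\
N_T(x)&\le CM(T)e^{-8\{\kappa(x)-T\}}&&\text{if }\kappa(x)>T,
\end{aligned}\tag{2.4}
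$$
*with constants independent of $T$. Then $\kappa$ is realized by a vector with $L$ bounded above and $\Delta(t)=O\{M(t)\}$.*

*Proof.* Let $\psi(u)=\{(u-1)(4-u)\}_+^{2d+1}$, and let $T$ run through the large powers of 2. Mixing the dilations of $\nu_T$ by factors $s/T$ gives a measure $\mu$ with
$$
S_\mu(x)=\sum_T\int_T^{4T}\psi(s/T)\,w_T(s,x)\,\mathrm ds,\qquad w_T(s,x)=\frac{e^{-s}N_T(Tx/s)}{M(T)}.
$$
Write $r=\kappa(x)$. Since $\kappa(Tx/s)-T=(T/s)(r-s)$ and $1/4\le T/s\le1$, conditions (2.4) imply
$$
w_T(s,x)\le Ce^{-r-|s-r|/2}.\tag{2.5}
$$
Each $s$ lies in at most two of the intervals $(T,4T)$. Hence $S_\mu(x)\le Ce^{-r}$.

For large $r$ and $s\in[r+4K,r+4K+1]$, choose $T$ with $3/2\le s/T\le3$. Then $T\le3r/4$, $\psi(s/T)\ge c$ and $N_T(Tx/s)\ge c$. Therefore
$$
S_\mu(x)\ge ce^{-r}/M(3r/4)\ge cr^{-d}e^{-r}.\tag{2.6}
$$

Now let $\kappa(\beta)=1$ and $g(r)=S_\mu(r\beta)$. The substitution $s=ru$ removes $r$ from the argument of $N_T$. We may then differentiate under the integral, since $N_T\le CM(T)(1+T)^d$. Returning to the variable $s$ gives
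$$
g'(r)+g(r)=\sum_T\int_T^{4T}\Big\{\frac{1+r-s}{r}\psi(s/T)+\frac{s}{rT}\psi'(s/T)\Big\}w_T(s,r\beta)\,\mathrm ds.
$$
By (2.5), the range $|s-r|>r^{1/2}$ contributes $O(e^{-r-r^{1/2}/3})$. Comparing $(u-1)(4-u)$ with $r^{-1/2}$ shows that $|\psi'|\le C(r^{1/2}\psi+r^{-d})$. The remaining range thus contributes $O\{r^{-1/2}g(r)+r^{-d-1}e^{-r}\}$. By (2.6), both contributions are $o\{g(r)\}$, so $g'/g\to-1$.

Proposition 2 now applies. By (2.3), (2.6) and the Lipschitz condition, $L\le C$ everywhere and $L(x)\ge c/M\{\kappa(x)\}$ for large $\kappa(x)$. On bounded sets, $L$ is bounded away from zero by monotonicity of $S$. ∎

### 2.4. A matching upper bound

A monotone set can be approximated by rounding it to a grid and keeping the maximal points, as in Papadimitriou and Yannakakis [13]. Here the integer grid would give $M(T)=T^{d-2}$. To gain the logarithmic factor we use a mesh of order $\log T$, with extra grid values wherever the cross-sections of $\{\kappa\le T\}$ shrink quickly.

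**Theorem 2.** *For $d\ge2$, every Lipschitz $\kappa\in\mathcal K$ is realized by a vector with $L$ bounded above and*
$$
\Delta(t)=O\{(t/\log t)^{d-2}\}.
$$
*In particular, if $d=2$ then $c\le L(n;\beta)\le C$ for all $n\ge1$ and all $\beta$.*

*Proof.* We verify (2.4) with $M(T)=(T/\log T)^{d-2}$.

*The grid.* Let $A=\{a\in\mathbb Z_+^d:\kappa(a)\le T\}$. This is a downward closed subset of $\{0,\dots,T\}^d$. Its sections $A_i(j)=\{a_{-i}:a\in A,\ a_i=j\}$ decrease with $j$; here $a_{-i}$ omits coordinate $i$.

If $d=2$, put $s=1$ and $\Gamma_i=\{0,\dots,T\}$. If $d\ge3$, put
$$
s=\lceil(\log T)/(32K)\rceil,\qquad Q=s(T+1)^{d-2},
$$
and let $\Gamma_i$ consist of $T$, the multiples of $s$ in $[0,T]$, and all $j<T$ with
$$
\lfloor|A_i(j)|/Q\rfloor>\lfloor|A_i(j+1)|/Q\rfloor.
$$
As $|A_i(0)|\le(T+1)^{d-1}$, we have $|\Gamma_i|\le CT/s$.

Let $\pi_i$ round upwards to $\Gamma_i$, and let $\pi=(\pi_1,\dots,\pi_d)$. Let $P$ be the set of maximal points of $\pi(A)$, and let $\nu_T$ be counting measure on $P$. Since $P$ is an antichain, each line parallel to an axis contains at most one of its points. Hence at most $(CT/s)^{d-1-j}$ points of $P$ have given values in $j\le d-1$ given coordinates.

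If $\kappa(x)\le T-K$, then $\lceil x\rceil\in A$, so $N_T(x)\ge1$.

*The case $\kappa(x)>T$.* For $d=2$, $N_T(x)=0$. Let $d\ge3$ and suppose that $N_T(x)>0$. Then $\kappa(x)\le T+Ks$, so $e^{8\{\kappa(x)-T\}}\le CT^{1/4}$. It therefore suffices to prove
$$
N_T(x)\le CsT^{d-5/2}.\tag{2.7}
$$

Put $u=\lceil x\rceil$, which is not in $A$. For each $p\in P$ with $p\ge u$, choose $a\in A$ with $\pi(a)=p$. The set $I(p)=\{i:a_i<u_i\}$ is non-empty, and $p_i=\pi_i(u_i)$ for $i\in I(p)$. So at most $CT^{d-3}$ of these points have $|I(p)|\ge2$.

Fix $i$ and consider the points with $I(p)=\{i\}$. Let $j\ge0$ be the least integer with $\pi_i(j)=\pi_i(u_i)$. The corresponding vectors $a_{-i}$ lie in
$$
B=\{y\in A_i(j):y\ge u_{-i}\}.
$$
They are distinct and form an antichain, because $a_{-i}\le a'_{-i}$ implies $p\le p'$. Since $u\notin A$, the set $B$ is disjoint from $A_i(u_i)$. The choice of $\Gamma_i$ gives
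$$
|B|\le|A_i(j)|-|A_i(u_i)|<Q.
$$

Translate $B$ by $-u_{-i}$, making it a downward closed subset of $\mathbb Z_+^{d-1}$. Let $R=\lceil Q^{1/(d-1)}\rceil$. An antichain in this set has at most $R^{d-2}$ points with all coordinates below $R$. It has at most $Q/R$ points whose $l$th coordinate is at least $R$, since the segments below them in direction $l$ are disjoint. Its size is thus at most $CQ^{(d-2)/(d-1)}$. As $(d-2)^2/(d-1)\le d-5/2$, this proves (2.7).

*The case $\kappa(x)\le T$.* Put $h=T-\kappa(x)$. By Property 1 and the previous case, at most $CM(T)$ points of $P$ dominate $x+(h+1)\mathbf1$. Every other $p\ge x$ has $p_i\in[x_i,x_i+h+1)$ for some $i$. There are at most $d(h+2)(CT/s)^{d-2}$ such points. This completes the verification of (2.4). ∎

A general $\kappa\in\mathcal K$ is covered on any compact set of interior rays. Indeed, for $K\ge1$ the function
$$
\tilde\kappa(x)=\inf_{h\ge0}\,[\kappa\{(x-h\mathbf1)_+\}+Kh]\tag{2.8}
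$$
is a Lipschitz member of $\mathcal K$. It agrees with $\kappa$ at interior points with $\kappa(x)\le K\min_ix_i$, because $(x-h\mathbf1)_+\ge(1-h/\min_ix_i)_+\,x$.

## 3. Convex decay rates

Convexity of $\kappa$ is linked to a positive dependence condition in [17, Proposition 1]. We now find the best order of $\Delta$ for each convex $\kappa\in\mathcal K$. Such a function is subadditive, and hence Lipschitz with $K=d$.

### 3.1. A geometric quantity

With $|\cdot|$ now denoting volume, define
$$
U(x,h)=\{y\ge x:\kappa(y)\le\kappa(x)+h\},\qquad V(x)=|U(x,1)|,
$$
$$
J(x)=\int_{U(x,1)}\frac{\mathrm dy}{V(y)},\qquad J^*(t)=\sup_{\kappa(x)\le t}J(x).
$$
Informally, $J(x)$ counts the caps $U(y,1)$ that fit into the cap at $x$. The use of cap volumes as a local scale is borrowed from the cap coverings of Bárány and Larman [2].

**Property 2.** *Let $\kappa\in\mathcal K$ be convex and let $h\ge1$. Then:*

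1. $\int_{U(x,h)}\mathrm dy/V(y)\le h^dJ(x/h)$;
2. $V(y)\ge(h+d)^{-d}\prod_i(1+z_i-y_i)$ *for every* $z\in U(y,h)$;
3. $2^{-d}\le J(x)\le d^d\{1+\kappa(x)\}^d$.

*Proof.* Convexity gives $U(y,h)-y\subset h\{U(y,1)-y\}$, and homogeneity gives $U(y,h)=hU(y/h,1)$. Therefore
$$
V(y)\ge h^{-d}|U(y,h)|=V(y/h).
$$
Part 1 follows by a change of variables. Part 2 follows because the box $[y,z+\mathbf1]$ lies in $U(y,h+d)$.

For $y\in U(x,1)$ we have $y+[0,1/d]^d\subset U(y,1)\subset U(x,2)$. Hence $d^{-d}\le V(y)\le2^dV(x)$. Together with $V(x)\le\{1+\kappa(x)\}^d$, this gives part 3. ∎

### 3.2. The optimal order

**Theorem 3.** *Let $\kappa\in\mathcal K$ be convex. For all large $t$, every $X$ satisfies*
$$
\Delta(t)\ge c\,J^*(t)/(\log t)^{2d}.
$$
*Some vector realizing $\kappa$ satisfies $\Delta(t)=O\{J^*(t)\}$.*

*Proof.* For the upper bound, let $\nu_T$ have density $1/V$ on $\{\kappa\le T\}$. Parts 1 and 3 of Property 2 give (2.4) with $M=J^*$, so Proposition 3 applies.

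For the lower bound, part 3 allows us to assume that $\Delta(t)\le t^{d+1}$. Let $h=(2d+2)\log t$, $\kappa(x)\le t/2$ and $y\in U(x,1)$.

Suppose that $X\ge y$ but $X\notin U(y,h)$. The segment from $y$ to $X$ contains a point $z$ with $\kappa(z)=\kappa(y)+h$. So $X$ dominates the integer point $\lfloor z\rfloor$, at which $\kappa$ lies between $\kappa(y)+h-d$ and $t$. For large $t$, a union bound shows that this has probability at most
$$
(t+1)^d\,b(t)\,e^{d-h-\kappa(y)}\le\tfrac12a(t)e^{-\kappa(y)}.
$$
It follows that $\mathsf P\{X\in U(y,h)\}\ge\frac12a(t)e^{-\kappa(x)-1}$.

Integrate this inequality against $\mathrm dy/V(y)$ over $U(x,1)$. By Fubini's theorem and part 2,
$$
\begin{aligned}
\tfrac12a(t)e^{-\kappa(x)-1}J(x)
&\le\mathsf E\Big[I(x\le X\le t\mathbf1)\int_{[0,X]}\frac{(h+d)^d\,\mathrm dy}{\prod_i(1+X_i-y_i)}\Big]\\
&\le(h+d)^d\{\log(1+t)\}^d\,b(t)e^{-\kappa(x)}.
\end{aligned}
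$$
Hence $J^*(t/2)\le C(\log t)^{2d}\Delta(t)$. Finally, $J^*(t)\le2^dJ^*(t/2)$ by part 1. ∎

## 4. Behaviour on almost every ray

For the extremal vector in Theorem 1, $L$ has a positive limit except on a null set of rays. One might hope that this can always be arranged. For a typical $\kappa$, it cannot be arranged on any set of rays of positive measure.

Give $\mathcal K$ the complete metric of uniform convergence on $[0,1]^d$. Recall from Section 2.3 that every member of $\mathcal K$ is realized.

**Theorem 4.** *Let $d\ge3$. There is a dense $G_\delta$ subset of $\mathcal K$ such that, for each $\kappa$ in it and every $X$,*
$$
\limsup_{n\to\infty}|\log L(n;\beta)|=\infty\qquad\text{for Lebesgue-almost every }\beta.
$$

*Proof.* Identify the interior ray through $x$ with $(\log(x_i/x_d))_{i<d}\in\mathbb R^{d-1}$. The resulting Lebesgue measure on rays is invariant under permutations of the coordinates of $x$.

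*Reduction to closed sets.* Fix an integer $m\ge1$, and put $N=m^2$ and $\eta=1/\{5d(N+1)^2\}$. Given $\kappa$ and $X$, let $G$ be the closed set of interior rays along which $1/m\le L\le m$ throughout. For a closed rational cube $Q$, let $\mathcal F(m,Q)$ consist of those $\kappa$ for which some $X$ gives $|Q\setminus G|\le\eta|Q|$.

If $\log L$ is bounded along each ray in a set of positive measure, then $|G|>0$ for some $m$. By the Lebesgue density theorem, $\kappa$ belongs to some $\mathcal F(m,Q)$.

Each $\mathcal F(m,Q)$ is closed. To see this, let $\kappa_j\to\kappa$, with corresponding $X^{(j)}$ and $G_j$. Along a subsequence, $X^{(j)}$ converges weakly to some $X$. The survivor functions then converge pointwise, because the margins are continuous. Thus $G\supset\limsup_jG_j$, and Fatou's lemma gives $|Q\setminus G|\le\eta|Q|$.

By Baire's theorem, it remains to show that $\mathcal F(m,Q)$ has empty interior.

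*A smooth approximation.* Any member of $\mathcal K$ is approximated by functions
$$
(1-\varepsilon)\,\mathsf E\,\kappa(\xi_1x_1,\dots,\xi_dx_d)+\varepsilon\textstyle\sum_ix_i,
$$
where the $\xi_i$ are independent, with mean 1 and a smooth density supported in $[1-\varepsilon,1+\varepsilon]$. We may therefore start from a strictly increasing $\kappa$ that is smooth on $(0,\infty)^d$, with positive partial derivatives.

Send a ray to the point $x$ on it with $\kappa(x)=1$, and then to $v=(\log x_i)_{i<d}$. This map is injective, and by Euler's identity its Jacobian is $x_d\,\partial_d\kappa(x)$. The $d$ quantities $x_i\,\partial_i\kappa(x)$ sum to 1. After permuting coordinates, we may thus assume that the image $R$ of $Q$ satisfies $|R|\ge|Q|/d$. Over a neighbourhood of $R$, the surface $\{\kappa=1\}$ is a smooth graph $x_d=F(v)$, with $0<F<1$ and all $\partial_iF<0$.

*A terraced approximation.* Let $1/\delta$ be a large integer. For $0\le j<1/\delta$, let $g_j$ be the gauge function of the section $\{w:\kappa(w,j\delta)\le1\}$. It is continuous because $\kappa$ is continuous and strictly increasing. Define $\kappa_\delta\in\mathcal K$ by
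$$
\kappa_\delta(x)=\min_j\max\Big\{g_j(x_{-d}),\ \frac{x_d}{(j+1)\delta}\Big\}.
$$
The set $\{\kappa_\delta\le1\}$ contains $\{\kappa\le1\}$ and lies within distance $\delta$ of it. Hence $\kappa_\delta\to\kappa$. For $v\in R$, the point
$$
x(v)=\big(e^v,\ \delta\lfloor F(v)/\delta\rfloor+\delta\big)
$$
satisfies $\kappa_\delta\{x(v)\}=1$.

Suppose that $\kappa_\delta\in\mathcal F(m,Q)$ for arbitrarily small $\delta$, and take corresponding $X$ and $G$. Call $v$ *good* if $v\in R$ and the ray through $x(v)$ belongs to $G$. The map from $v$ to this ray is injective and is piecewise a translation. Its image lies within $O(\delta)$ of $Q$. So the points of $R$ that are not good have measure at most $d\eta|R|+o(1)$.

*A configuration of good points.* Put $\tau=\delta/(N+1)$ and
$$
v[p,q]=v+\frac{\tau p\,e_1}{|\partial_1F(v)|}+\frac{\tau q\,e_2}{|\partial_2F(v)|}.
$$
This is where $d\ge3$ is needed. We have $F(v[p,q])=F(v)-\tau(p+q)+O(\delta^2)$. Consider the $2N+2$ points
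$$
v,\qquad v[i,N-i]\quad(0\le i\le N),\qquad v[i+1,N-i]-\delta^2\mathbf1\quad(0\le i<N).\tag{4.1}
$$
As functions of $v$, they all converge to the identity in $C^1$. The set of $v\in R$ for which at least one is not good therefore has measure at most
$$
(2N+2)d\eta|R|+o(1)=\frac{2|R|}{5(N+1)}+o(1).
$$
On the other hand, $F$ maps Lebesgue measure on $R$ to an absolutely continuous measure. So the set on which
$$
F(v)\bmod\delta\ \in\ \big((N+\tfrac14)\tau,\ (N+\tfrac34)\tau\big)\tag{4.2}
$$
has measure tending to $|R|/\{2(N+1)\}$. For small $\delta$, some $v$ satisfies (4.2) and makes all the points (4.1) good.

Denote their images under $x(\cdot)$ by $u$, $y_i$ and $w_i$, respectively. By (4.2), $u$ and all the $y_i$ share their last coordinate, while that of each $w_i$ is smaller by $\delta$. It follows that $y_i\ge u$. It also follows that for some $\theta>1$ we have $y_i\vee y_j\ge\theta w_i$ whenever $i<j$. Bonferroni's inequality now gives
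$$
me^{-t}\ge S(tu)\ge\sum_iS(ty_i)-\sum_{i<j}S(t\theta w_i)\ge\frac{N+1}{m}e^{-t}-O(e^{-\theta t}).
$$
Letting $t\to\infty$ yields $m^2\ge N+1$, a contradiction. Hence $\kappa_\delta\notin\mathcal F(m,Q)$ for all small $\delta$. ∎

By Theorem 2 and (2.8), no bivariate $\kappa\in\mathcal K$ has the property in Theorem 4.

## 5. Examples

We now evaluate the bounds for three classes of convex $\kappa$. Table 1 lists the smallest $r$ for which $\Delta(t)\le t^{r+o(1)}$ is attainable.

**Table 1.** The power of $\log n$ forced by a convex $\kappa$.

| $\kappa$ | Power $r$ |
|---|---|
| $\kappa_*$ (Theorem 1) | $d-2$ |
| Submodular (Example 1) | $0$ |
| Piecewise linear (Example 2) | The dimension in (5.1) |
| Differentiable family (Example 3) | $\theta(d-2)$, for $0<\theta<1$ |

**Example 1 (Submodular functions).** Suppose that $\kappa$ is convex and that $\kappa(x\vee y)+\kappa(x\wedge y)\le\kappa(x)+\kappa(y)$. Stable tail dependence functions have this property, so every convex bivariate $\kappa\in\mathcal K$ does.

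The componentwise supremum $w$ of $U(x,1)$ is the maximum of $d$ points $x+r_ie_i\in U(x,1)$. Submodularity gives $\kappa(w)\le\kappa(x)+d$. For $y\in U(x,1)$, Property 2 then yields $V(y)\ge c\prod_i(1+w_i-y_i)$. Hence $J^*(t)=O\{(\log t)^d\}$.

**Example 2 (Piecewise linear functions).** Suppose that $D=\{\kappa\le1\}$ is a convex polytope. Such decay rates arise from the linear programs that govern random products; see Janßen and Drees [7].

A point of a polytope is maximal in the componentwise order exactly when it maximizes a linear form with strictly positive coefficients (Isermann [6]). The maximal points of $D$ thus form a finite union of faces $F$, each exposed by such a form. Let
$$
r=\max_F\ \max_{u:\,\kappa(u)=1}\ \dim\{v\in F:v\ge u\}.\tag{5.1}
$$
We show that every $X$ has $\Delta(t)\ge ct^r/(\log t)^{2d}$ for large $t$, and that $\Delta(t)=O(t^r)$ is attained by a vector realizing $\kappa$. In particular, *$L$ can be bounded away from zero and infinity if and only if $r=0$.*

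For the lower bound, let $F$ and $u$ attain (5.1), and put $F'=\{v\in F:v\ge u\}$. Choose $\xi>0$ with $\xi\cdot y\le\kappa(y)$ for all $y$, and with equality on $F$. The set $tF'+[0,1/d]^d$ lies in $U(tu,1)$ and has volume at least $ct^r$. For $y$ in this set,
$$
U(y,1)\subset\{z\ge y:\xi\cdot(z-y)\le2\},
$$
so $V(y)\le C$. Hence $J^*(t)\ge ct^r$, and Theorem 3 applies.

For the upper bound, let $\nu_T$ be the sum over $F$ of $(\dim F)$-dimensional volume on $TF$. Clearly $N_T(x)=0$ if $\kappa(x)>T$. If $\kappa(x)\le T-d$, then $x+\mathbf1\le Tp$ for some $F$ and some $p\in F$. Every point of $(T-1)p+F\subset TF$ then dominates $x$, so $N_T(x)\ge c$.

Now let $\kappa(x)=T-h\le T$. By Property 1, there is $\delta\in[0,h/T]$ such that $u=x/T+\delta\mathbf1$ lies in a facet $E\subset\{\kappa=1\}$ of $D$. Fix $F$, and suppose that $Z=\{v\in F:v\ge u-\delta\mathbf1\}$ is non-empty. If the polytope $\{(u',v')\in E\times F:v'\ge u'\}$ is empty, compactness gives $\delta\ge c$. The contribution of $F$ to $N_T(x)$ is then at most $CT^d\le Ch^d$.

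Otherwise we use Hoffman's bound [5]: the distance to a non-empty polyhedron is at most a constant times the largest constraint violation, with the constant depending only on the constraint matrix. One application gives $u'\in E$ within $C\delta$ of $u$ such that $F'=\{v\in F:v\ge u'\}$ is non-empty. A second places all of $Z$ within $C\delta$ of $F'$. The contribution of $F$ is therefore at most
$$
CT^{\dim F}\delta^{\dim F-\dim F'}\le CT^r(1+h)^d.
$$
Proposition 3 applies with $M(T)=T^r$.

**Example 3 (Differentiable functions).** Differentiability, which is assumed in [17, Section 3], does not remove the obstruction. Let $d\ge3$ and $0<\theta<1$. Define a bivariate function $\kappa_0$ by declaring that $\kappa_0(\sigma,z)\le\ell$ exactly when
$$
z\le\ell\quad\text{and}\quad\sigma\le g(\ell,z):=\tfrac12\{\ell+\ell^{1-\theta}(\ell-z)^\theta\}.
$$
Set $\kappa(x)=\kappa_0\{\sigma(x),x_d\}$, where $\sigma(x)=\sum_{i<d}x_i$. This is a convex member of $\mathcal K$. It is continuously differentiable on $(0,\infty)^d$, because the curved and flat parts of $\{\kappa_0=1\}$ meet tangentially. We claim that, for large $t$,
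$$
ct^{\theta(d-2)}\le J^*(t)\le Ct^{\theta(d-2)}(\log t)^2.\tag{5.2}
$$

For a point $y$ with $\ell=\kappa(y)$ and $z=y_d$, put
$$
\rho(y)=g(\ell+1,z)-\sigma(y),\qquad\gamma(y)=\Big(\frac{\ell+1}{\ell+1-z}\Big)^{1-\theta}.
$$
Since $\partial_\ell g\asymp\{\ell/(\ell-z)\}^{1-\theta}$, integration gives $g(\ell+1,z)-g(\ell,z)\asymp\gamma(y)$. If $\ell>z$, then $\sigma(y)=g(\ell,z)$. If $\ell=z$, then $\rho(y)\le\ell+1$. In both cases,
$$
c\gamma(y)\le\rho(y)\le C(\ell+1)^\theta\gamma(y).
$$
Also $\gamma(y)\ge\gamma(x)/2$ for $y\in U(x,1)$. Thus $\rho(x)/\rho(y)\le Ct^\theta$ for such $y$ when $\kappa(x)\le t$.

Let $U_0,V_0,J_0$ refer to $\kappa_0$. Then $V(y)$ is the integral of $\{\sigma'-\sigma(y)\}^{d-2}/(d-2)!$ over the planar cap $U_0\{(\sigma(y),y_d),1\}$. This cap lies between the triangle and the rectangle determined by its two intercepts, one of which is $\rho(y)$. Hence $V(y)\asymp\rho(y)^{d-2}V_0\{\sigma(y),y_d\}$. Reducing the integral for $J$ in the same way gives
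$$
J(x)\le Ct^{\theta(d-2)}J_0\{\sigma(x),x_d\}.
$$
Example 1 with $d=2$ now gives the upper bound in (5.2).

For the lower bound, $U(te_d,1)$ contains all $y$ with $t\le y_d\le t+1$ and $t/2-t^{1-\theta}\le\sigma(y)\le t/2$. These points have total volume at least $ct^{d-1-\theta}$, and each satisfies $V(y)\le\rho(y)^{d-1}\le Ct^{(1-\theta)(d-1)}$. This proves (5.2). By Theorem 3, every power in $(0,d-2)$ is forced by some differentiable convex $\kappa$.

## 6. Statistical consequences

Let $X$ realize $\kappa$, and normalize $\beta$ so that $\kappa(\beta)=1$. The estimator of [17, Section 5] is the reciprocal of the sample mean excess of $Z_\beta=\min_iX_i/\beta_i$ above a threshold $u=\log n$. As the sample grows with the threshold fixed, its error converges to the bias
$$
B(u;\beta)=\frac{1}{\mathsf E(Z_\beta-u\mid Z_\beta>u)}-1.
$$

**Proposition 4.** *Let $d\ge3$, and let $X$ realize $\kappa$.*

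1. *If $\kappa=\kappa_*$ and $b(t)$ grows at most polynomially in $t$, then $\limsup_{u\to\infty}uB(u;\beta)\ge d-2$ for $\varsigma$-almost every $\beta\in\mathcal R$.*
2. *If $\kappa$ belongs to the set in Theorem 4, then $\int_1^\infty|B(u;\beta)|\,\mathrm du=\infty$ on almost every ray. On these rays the bias is not $O\{(\log n)^{-1-\varepsilon}\}$ for any $\varepsilon>0$.*

*Proof.* Put
$$
\Phi(u;\beta)=e^u\int_u^\infty S(v\beta)\,\mathrm dv=\int_0^\infty L\{(u+v)\beta\}e^{-v}\,\mathrm dv.
$$
Then $B=L(u\beta)/\Phi-1=-\partial_u\log\Phi$.

For part 1, apply (2.1) with $t=2z$. This gives $\int\Phi(u;\beta)\,\varsigma(\mathrm d\beta)=O\{(\log u/u)^{d-2}\}$. By Fatou's lemma, for almost every $\beta$,
$$
\liminf_{u\to\infty}\,(u/\log u)^{d-2}\,\Phi(u;\beta)<\infty.
$$
An eventual bound $B(u;\beta)\le\alpha/u$ with $\alpha<d-2$ would keep $u^\alpha\Phi(u;\beta)$ bounded away from zero, which is incompatible with this.

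For part 2, integrability of $B$ would give $\Phi$ a finite positive limit. Slow variation implies $L(u\beta)/\Phi(u;\beta)\to1$, by Karamata's theorem. So $L(u\beta)$ would have the same limit, which Theorem 4 excludes on almost every ray. ∎

## 7. Discussion

In two dimensions, any Lipschitz $\kappa\in\mathcal K$, convex or not, gives a model $n^{-\kappa(\beta)}$ that is within a constant factor of a true survivor function. From three dimensions onwards this fails even for convex differentiable $\kappa$. The slowly varying function in (1.1) is then needed simply to make the probabilities on different rays compatible. Over Lipschitz $\kappa$, the worst correction required has exact order $(\log n/\log\log n)^{d-2}$.

The results have three limitations. The bounds in Theorem 3 differ by a power of $\log\log n$, so they do not decide, for every convex $\kappa$, whether $L$ can be bounded; Example 2 settles this in the piecewise linear case. Theorem 4 concerns generic functions rather than standard parametric families, and gives no rate of divergence. Proposition 4 concerns the Hill estimator only, and leaves open how much of the bias can be removed by modelling the logarithmic factor.
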